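Claude

*Autonomous unpublished manuscript*

Statistics

# The limit likelihood of the occupation measure for periodic diffusions in dimension at most three

**Abstract**

A stationary diffusion on the torus $\mathbb T^d$, $d\le3$, with smooth drift and unit diffusion matrix, is observed only through its endpoints and its exact occupation measure on $[0,T]$. The drift need not be a gradient. We determine the likelihood of this observation as $T\to\infty$, up to a factor tending to one in probability. Between drifts with the same invariant density, it is an explicit Gaussian likelihood involving a regularized determinant. Locally in the density, and over $C^2$-bounded sets of stationary currents, the experiment converges in Le Cam distance to a Gaussian experiment. In this setting a kernel density estimator with any vanishing bandwidth retains asymptotically all the information in the occupation measure. The proof rewires the trajectory at its double points, and the Gaussian description fails for $d\ge4$.

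**Résumé**

**Vraisemblance limite de la mesure d'occupation d'une diffusion périodique en dimension au plus trois.** Une diffusion stationnaire sur $\mathbb T^d$, $d\le3$, à dérive régulière et à matrice de diffusion identité, n'est observée qu'à travers ses extrémités et sa mesure d'occupation. Nous calculons la vraisemblance asymptotique de cette observation sans supposer que la dérive soit un gradient.

## Version française abrégée

Sous les hypothèses (H1)–(H3), la dérive se décompose suivant (2). Le Théorème 1.1 montre que sa partie non réversible intervient dans la vraisemblance par le produit gaussien (5). Le Théorème 1.2 donne l'expérience limite, localement en la densité invariante. La preuve retranche du score des variables d'espérance conditionnelle nulle, obtenues en recollant la trajectoire en ses points doubles.

## 1. Trend coefficient and occupation measure

Let $\{X_t\}$ solve
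$$dX_t=S(X_t)\,dt+dW_t,\tag{1}$$
where $W$ is a standard $d$-dimensional Wiener process. We assume that:

(H1) $S$ is $C^\infty$ and $\mathbb Z^d$-periodic, and $X$ is regarded as a process on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$;

(H2) $X$ is stationary;

(H3) $d\le3$.

The invariant density $f$ is smooth and positive, and the forward equation gives
$$S=S_0+u,\qquad S_0=\frac{\nabla f}{2f},\qquad \operatorname{div}(fu)=0.\tag{2}$$
Bianchi [2], working on $\mathbb R^d$, imposes a potential condition under which $u=0$. She estimates $S$ by $\nabla f_T/(2f_T+\varepsilon_T)$, where $f_T$ is a kernel density estimator. Sharper rates are obtained in [4,14], and general periodic drifts are estimated from the full trajectory in [11].

Every kernel density estimator is a function of the occupation measure:
$$f_T=T^{-1}K_{h_T}*\ell_T,\qquad \ell_T=\int_0^T\delta_{X_t}\,dt.\tag{3}$$
Here $K$ is a probability density and $K_h$ is the periodization of $h^{-d}K(\cdot/h)$. We ask exactly what $\ell_T$ says about $S$ when the potential condition is dropped, and how much is lost by smoothing it. Let $Q_S^T$ be the law of $X$ restricted to $\mathcal G_T=\sigma(\ell_T,X_0,X_T)$. If two drifts differ by a gradient, Itô's formula gives their likelihood ratio on $\mathcal G_T$ at once. Otherwise the Girsanov density must be averaged over all trajectories with the observed occupation measure.

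Let $\mathbb H$ be $H^1(\mathbb T^d)$ modulo constants, with scalar product $\langle\phi,\phi'\rangle=\int\nabla\phi\cdot\nabla\phi'\,f$. Put
$$L_0=\tfrac12\Delta+S_0\cdot\nabla,\qquad B_u\phi=(-L_0)^{-1}(u\cdot\nabla\phi),\qquad \zeta_T(\phi)=-T^{-1/2}\int L_0\phi\;d\ell_T .$$
Since $\langle B_u\phi,\phi'\rangle=2\int(u\cdot\nabla\phi)\phi' f$, the operator $B_u$ is skew-adjoint. It maps $\mathbb H$ boundedly into $H^2$. Hence the positive eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ of $-B_u^2$ are $O(j^{-2/d})$, and (H3) gives $\sum\kappa_j^2<\infty$. The corresponding orthonormal eigenfunctions $\phi_j$ are smooth.

For $\gamma\in\mathbb H$, let $\mathcal N_{\gamma,u}$ be the law of the Gaussian process $\zeta$ on $\mathbb H$ with mean $\langle\gamma,\phi\rangle$ and covariance $\langle\phi,(I-B_u^2)^{-1}\phi'\rangle$. The generator of (1) is $L_0(I-B_u)$, so for smooth $\phi$
$$\zeta_T((I-B_u)\phi)=T^{-1/2}\int_0^T\nabla\phi(X_t)\cdot dW_t+O(T^{-1/2}).\tag{4}$$
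Thus, on smooth functions, the finite-dimensional laws and moments of $\zeta_T$ converge to those of $\mathcal N_{0,u}$. This covariance is known; see [7]. Define
$$\lambda_u^{(m)}(\zeta)=\prod_{j\le m}(1+\kappa_j)^{1/2}\exp\big(-\tfrac12\kappa_j\,\zeta(\phi_j)^2\big).\tag{5}$$
By Kakutani's theorem, $\lambda_u^{(m)}$ converges in $L^1(\mathcal N_{0,0})$ to the positive density
$$\lambda_u=\frac{d\mathcal N_{0,u}}{d\mathcal N_{0,0}}={\det}_2(I-B_u^2)^{1/2}\exp\Big(-\tfrac12\sum_j\kappa_j\big(\zeta(\phi_j)^2-1\big)\Big).$$

**Theorem 1.1.** *Under* (H1)–(H3)*, for every $m$,*
$$\limsup_{T\to\infty}\ \mathbb E_{S_0}\left|\frac{dQ_S^T}{dQ_{S_0}^T}-\lambda_u^{(m)}(\zeta_T)\right|\le \exp\Big(\frac14\sum_j\kappa_j^2\Big)\Big(\frac12\sum_{j>m}\kappa_j^2\Big)^{1/2}.$$

We next let the density vary. Fix $f$, and let $\Theta$ be a set of smooth pairs $(\gamma,u)$, bounded in $C^3\times C^2$, with $\int\gamma f=0$ and $\operatorname{div}(fu)=0$. For large $T$, the drift with invariant density $f^\gamma=f(1+2\gamma/\sqrt T)$ and current $fu$ is
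$$S_{\gamma,u}=\big(\tfrac12\nabla f^\gamma+fu\big)/f^\gamma .$$

**Theorem 1.2.** *Assume* (H1)–(H3)*. Let $\mathcal A_T\subset\mathcal G_T$ be $\sigma$-fields such that each Fourier coefficient of $\ell_T$ is $\mathcal A_T$-measurable for all large $T$. Then the experiment $(Q^T_{S_{\gamma,u}}|_{\mathcal A_T})_{(\gamma,u)\in\Theta}$ converges in Le Cam distance to $(\mathcal N_{\gamma,u})_{(\gamma,u)\in\Theta}$. This applies to $\mathcal G_T$, to $\sigma(\ell_T)$, and to $\sigma(f_T)$ for any $h_T\to0$.*

The perturbation of the density is of order $T^{-1/2}$, whereas $u$ is of order one.

**Corollary 1.3.** *Assume* (H1)–(H3).

(a) *If $S=S_0+u$ and $S'=S_0+u'$ have the same invariant density, then $Q_S^T$ and $Q_{S'}^T$ are mutually contiguous. Their total variation distance tends to that between $\mathcal N_{0,u}$ and $\mathcal N_{0,u'}$.*

(b) *Let $\tilde S$ be any smooth periodic drift, with invariant density $\tilde f$. Write $\tilde S=S_0+\tilde u+\nabla V$ with $\operatorname{div}(f\tilde u)=0$. Then*
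$$\log\frac{dQ^T_{\tilde S}}{dQ^T_{S_0}}=-\int\big(L_0V+\tilde u\cdot\nabla V+\tfrac12|\nabla V|^2\big)d\ell_T+V(X_T)-V(X_0)+\log\frac{\tilde f}{f}(X_0)+\log\lambda_{\tilde u}^{(m)}(\zeta_T)+R_{T,m},$$
*where $R_{T,m}\to0$ in $Q_S^T$-probability as $T\to\infty$ and then $m\to\infty$.*

The leading term in (b) is $-\frac T2\int|\nabla V|^2f$, the Donsker–Varadhan exponent studied in [13]. The corollary carries the expansion down to order $o(1)$.

Weak convergence of $\ell_T$, established over function classes by Deo [5], shows only that $\ell_T$ is at least as informative as its Gaussian limit. The difficulty is the converse. For $d\ge2$ the measure $\ell_T$ is singular and reveals the range of the path at all scales. For finite chains, an explicit density of the occupation times is given in [3]. Pemmasani [12] studies what their *law* determines, and reports that for diffusions on closed manifolds of dimension at least two the limiting covariance determines the process up to time reversal. Our results concern a single realization.

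The path transformations used below come from the block switches of Diaconis and Freedman [6] and the rewiring of loop soups [10,15]. We use them to cancel the score up to a term of bounded variance, and then identify that term.

## 2. Mean-square behavior of the conditional score

We extend $X$ to a stationary process on $\mathbb R$, with shifts $\theta_s$ and $\sigma$-fields $\mathcal F_I=\sigma(X_t,\,t\in I)$. A functional has *range* $\varrho$ if it is $\mathcal F_{[-\varrho,\varrho]}$-measurable, and is *local* if it has finite range. Constants are uniform when $S$ stays in a bounded subset of $C^2$. They may depend on an upper bound for the ranges involved, as may the threshold $T_0$ above which we work.

Aronson's bounds [1] and Doeblin's argument give, for the transition density of $X$ and of its time reversal,
$$p_t\le Ct^{-d/2}\quad(t\le1),\qquad c\le p_t\le C,\quad |p_t(x,y)/f(y)-1|\le Ce^{-ct}\quad(t\ge\tfrac14).\tag{6}$$
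The reversed process has drift $S-2u$. Let $W^r_+$ and $W^r_-$ be the Wiener processes driving $(X_{r+t})_{t\ge0}$ and $(X_{r-t})_{t\ge0}$. The variables $X_r,W^r_-,W^r_+$ are independent and determine the path. The law of the reversed segment on $[s,t]$ has density
$$Z_{s,t}=\exp\Big(-2\int_s^tu\circ dX\Big)=\exp\Big(-2\int_s^tu\cdot dW-2\int_s^t|u|^2dr\Big)\tag{7}$$
with respect to the law of the segment. Both laws have marginals $f$, so $\mathbb E[Z_{s,t}|\mathcal F_{\ge t}]=1$. Also $\|Z_{s,t}-1\|_4\le C\sqrt{t-s}$ for $t-s\le2$.

Put
$$|Y|_T=\big\|\mathbb E[Y|\mathcal G_T]\big\|_2,\qquad N_T^I(g)=T^{-1/2}\int_{TI}g\circ\theta_s\,ds .$$
We call the following variables *elementary*:

- $b(X_0)$ and $b(X_T)$, with $b$ continuous;
- $N_T^I(g)N_T^{I'}(g')$, with $I,I'\subset[0,1]$ disjoint compact intervals and $g,g'$ bounded, centered and local.

A family $(Y_T)$ is *tame with constant $\Gamma$* if two conditions hold. First, $|Y_T|_T\le\Gamma$ for $T\ge T_0$. Second, for each $\delta>0$, some fixed linear combination $\Pi_T$ of elementary variables satisfies $\limsup_T|Y_T-\Pi_T|_T\le\delta$. A series of tame families with summable constants and a common $T_0$ is tame.

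**Proposition 2.1.** *Let $v$ be smooth with $\operatorname{div}(fv)=0$. The score $M_T=\int_0^Tv(X_t)\cdot dW_t$ is tame with constant $C\|v\|_\infty$.*

The proof occupies the rest of this section.

### Intersections and blocks

Let $\delta_\eta$, $\eta\downarrow0$, be a nonnegative smooth approximate identity on $\mathbb T^d$.

**Lemma 2.2.** *Let $X,X'$ be independent, each a copy of the diffusion or of its reversal, started at arbitrary points. For $s,s'$ in a bounded interval and every integer $n\ge1$,*
$$\sup_\eta\Big\|\int_0^s\!\!\int_0^{s'}\delta_\eta(X_t-X'_{t'})\,dt'dt\Big\|_n\le C_n(ss')^{1/4}.$$

*Proof.* Let $q_s=\int_0^sp_t\,dt$. By (6) and (H3),
$$\sup_x\|q_s(x,\cdot)\|_{L^2}\le C\int_0^st^{-d/4}dt\le Cs^{1/4}.$$
Integrate the density of $(X_{t_1},\dots,X_{t_n})$ over $[0,s]^n$. The result is at most a sum of $n!$ chains of kernels $q_s$, so its $L^2$ norm is at most $n!(Cs^{1/4})^n$. The same holds for $X'$. The $n$th moment is the scalar product of one of these functions with a mollification of the other, and Young's inequality concludes. ∎

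This is the usual moment bound for intersection local times. It rests on the integrability of $\|p_t(x,\cdot)\|_{L^2}$ near $t=0$. That is an $L^2$ form of the Castellana–Leadbetter condition, whose failure for $d\ge2$ produces the intermediate rates of [2].

Let $\xi_s$ be the block of the path in a window of fixed length centered at $s$, and let $\pi$ be its law. For $k\in\{2,4\}$, each $J\in L^2(\pi^{\otimes k})$ has an orthogonal Hoeffding decomposition $J=\sum_{A\subset\{1,\dots,k\}}J_A$. The component $J_A$ depends only on the blocks in $A$ and is centered in each of them. Call $\mathbf s\in\mathbb R^k$ *separated* if its coordinates differ by at least $c_0T$, for a fixed $c_0>0$. By (6), the law of $\xi_{\mathbf s}=(\xi_{s_1},\dots,\xi_{s_k})$ then has a bounded density with respect to $\pi^{\otimes k}$.

**Lemma 2.3.** *Let $\mathcal R\subset[-1,T]^k$ be a Borel set of separated points, let $\|J_{\mathbf s}\|\le\Gamma$, and let $A\ne\emptyset$. Put $\rho(\mathbf s,\mathbf t)=\min\{c_0T,\max_{i\in A}\min_j|s_i-t_j|\}$. Then*
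$$\Big\|\int_{\mathcal R}J_{\mathbf s,A}(\xi_{\mathbf s})\,d\mathbf s\Big\|_2^2\le C\Gamma^2|\mathcal R|\sup_{\mathbf s\in\mathcal R}\int_{\mathcal R}e^{-c\rho(\mathbf s,\mathbf t)}d\mathbf t\le C\Gamma^2|\mathcal R|\,T^{k-|A|}.$$

*Proof.* For given $\mathbf s,\mathbf t$, some $s_i$ with $i\in A$ is at distance at least $\rho$ from the other $2k-1$ times. Suppose that $\rho$ is large. By the Markov property and (6), the joint law of the blocks has density $1+O(e^{-c\rho})$ with respect to the law in which $\xi_{s_i}$ is replaced by an independent copy. Under the latter law, the product $J_{\mathbf s,A}J_{\mathbf t,A}$ has mean zero. The Cauchy–Schwarz inequality therefore bounds its true mean by $C\Gamma^2e^{-c\rho}$. For bounded $\rho$, Cauchy–Schwarz alone gives this bound.

For the last inequality, note that $\rho\le R<c_0T/2$ forces $|A|$ different coordinates of $\mathbf t$ to lie within $R$ of prescribed points. ∎

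We apply this to integrals $U^\eta=\int_{\mathcal R}G^\eta(\mathbf r)\,d\mathbf r$, where $G^\eta(\mathbf r)$ is a fixed function of the path near $r_1,\dots,r_k$. Write $\mathbb E^\otimes$ for the expectation in which these $k$ portions are read from independent copies of $X$. We say that $G^\eta$ has *size at most* $\Gamma$ if
$$\sup_\eta\int_{[0,1]^k}\int_{[0,1]^k}\big|\mathbb E^\otimes G^\eta(\mathbf r)G^\eta(\mathbf r')\big|\,d\mathbf r\,d\mathbf r'\le\Gamma^2 .$$
Then
$$U^\eta=\int J^\eta_{\mathbf s}(\xi_{\mathbf s})\,d\mathbf s,\qquad J^\eta_{\mathbf s}=\int_{\mathcal R\cap(\mathbf s+[0,1]^k)}G^\eta(\mathbf r)\,d\mathbf r,\qquad\|J^\eta_{\mathbf s}\|\le\Gamma,$$
and this defines the Hoeffding components of $U^\eta$.

Let $\mathcal D_T$ be the span of the variables $b_0(X_0)b_1(X_T)\exp(\int q\,d\ell_T)$, with $b_0,b_1,q$ smooth. By the Stone–Weierstrass theorem it is dense in $L^2(\mathcal G_T)$. Call $U^\eta$ *null* if $\mathbb E[FU^\eta]\to0$ as $\eta\to0$ for all $F\in\mathcal D_T$. In that case $|Y|_T\le\sup_\eta\|Y-U^\eta\|_2$ for every $Y$.

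**Lemma 2.4.** *Let $\mathcal R\subset[0,1]^k$ be a compact polytope whose points have distinct coordinates. Suppose that $U^\eta=\int_{T\mathcal R}G^\eta$ is null and that $G^\eta$ has size at most $\Gamma$. Suppose also that the sum $Y_T$ of its components with $|A|\le1$ does not depend on $\eta$. Then $T^{1-k}Y_T$ is tame with constant $C\Gamma$.*

*Proof.* Lemma 2.3 gives $\|U^\eta-Y_T\|_2\le C\Gamma T^{k-1}$, which proves the bound.

Outside a set of measure $O(T^{k-1})$, we have $J^\eta_{\mathbf s}=1_{T\mathcal R}(\mathbf s)J^\eta$ with $J^\eta=\int_{[0,1]^k}G^\eta$. By Lemma 2.3, the exceptional set and the components with $|A|\ge3$ contribute $O(T^{k-3/2})$ to $U^\eta-Y_T$ in $L^2$, uniformly in $\eta$. Let $\eta\to0$ along a sequence for which $J^\eta$ converges weakly to some $J$ in $L^2(\pi^{\otimes k})$. Testing against $\mathcal D_T$ gives
$$\Big|Y_T+\sum_{|A|=2}\int_{T\mathcal R}J_A(\xi_{\mathbf s})\,d\mathbf s\Big|_T=O(T^{k-3/2}).$$
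Approximate $J_A$ by finite sums of products of two bounded centered functions. Approximate $\mathcal R$ from inside by a finite union of boxes with disjoint interiors. Lemma 2.3 controls both errors. After division by $T^{k-1}$, what remains is a linear combination of elementary variables. ∎

### Exchanging two segments

Times $0\le r_1<\dots<r_4\le T$ cut the two-sided path into five pieces, numbered $0,\dots,4$. Suppose that the durations $t_i=r_{i+1}-r_i$ are at least $1$. Let $\Psi_i$ be a bounded measurable functional of piece $i$.

**Lemma 2.5.** *For $F\in\mathcal D_T$, the expectation*
$$\mathbb E\big[F\,\Psi_0\cdots\Psi_4\,\delta_\eta(X_{r_1}-X_{r_3})\,\delta_\eta(X_{r_2}-X_{r_4})\big]$$
*is bounded in $\eta$ and converges as $\eta\to0$. The limit is unchanged when $(t_1,\Psi_1)$ and $(t_3,\Psi_3)$ are exchanged, with $r_1,r_4$ fixed.*

*Proof.* A generator of $\mathcal D_T$ factorizes over the pieces. By the Markov property, the expectation equals
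$$\int k_0(x)k_1(x,y)k_2(y,x')k_3(x',y')k_4(y')\,\delta_\eta(x-x')\delta_\eta(y-y').$$
The kernels are bounded by (6), and $k_1,k_3$ are obtained from $(t_1,\Psi_1),(t_3,\Psi_3)$ by the same rule. By continuity of translations in $L^1$, the limit is $\int k_0(x)k_1(x,y)k_2(y,x)k_3(x,y)k_4(y)\,dx\,dy$. ∎

The exchange preserves Lebesgue measure in $\mathbf r$. It also preserves $T\mathcal R_4$, where
$$\mathcal R_4=\{\mathbf r\in[0,1]^4:\ r_{i+1}-r_i\ge\tfrac15\ \ (i=1,2,3),\ \ r_4-r_1\le\tfrac45\}.$$
Put $D(r,s)=\delta_\eta(X_r-X_s)/f(X_s)$. Integrating out the block at $s$ turns $D(r,s)$ into $1$. By Lemma 2.2, $D$ has bounded size.

**Lemma 2.6.** *For $Y\in L^2$, the constant family $Y$ and the family $Y\circ\theta_T$ are tame with constant $\|Y\|_2$.*

*Proof.* By time reversal, it suffices to show that $|Y-\mathbb E[Y|X_0]|_T\to0$. We may first condition $Y$ on $\mathcal F_{\ge0}$. By density we may then take $Y=a_0(X_0)a_+(W_+^0)$, with $a_0$ continuous and $a_+$ bounded, centered and of finite range. Since $\epsilon^{-1}\int_0^\epsilon Y\circ\theta_r\,dr\to Y$ in $L^2$, it is enough to treat this average for a fixed $\epsilon\le1$.

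By Lemma 2.5, the integral of
$$a_0(X_{r_1})\big[a_+(W_+^{r_1})-a_+(W_+^{r_3})\big]D(r_1,r_3)D(r_2,r_4)$$
over $T\mathcal R_4\cap\{r_1\le\epsilon\}$ is null. The integrand has bounded size. Its constant component vanishes, and its component $A=\{1\}$ is $cT^3\int_0^\epsilon Y\circ\theta_r\,dr$ with $c>0$. For every other $A$, the first inequality of Lemma 2.3 applies with volume $O(T^3)$ and supremum $O(T^2)$. Hence $|\int_0^\epsilon Y\circ\theta_r\,dr|_T=O(T^{-1/2})$. ∎

**Lemma 2.7.** (a) *Let $a\in L^4$ have range $\varrho$ and satisfy $\mathbb E[a|\mathcal F_{\le0}]=\mathbb E[a|\mathcal F_{\ge0}]=0$. Then $\int_0^Ta\circ\theta_r\,dr$ is tame with constant $C\varrho^{1/8}\|a\|_4$.*

(b) *Let $H\in L^4$ be $\mathbb R^d$-valued and $\mathcal F_{[-\varrho,0]}$-measurable, with $\mathbb E[H|\mathcal F_{\ge-\epsilon}]=0$ for some $0<\epsilon\le\varrho$. Then $\int_0^TH\circ\theta_r\cdot dW_r$ is tame with constant $C\varrho^{1/8}\epsilon^{-1/2}\|H\|_4$.*

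*Proof.* (a) Write $a=a(X_0,W^0_-,W^0_+)$. This function is centered in each Wiener argument. Set
$$A(r,s)=a(X_r,W_-^r,W_+^r)-a(X_r,W_-^r,W_+^s),$$
$$G(r,s)=D(r,s)A(r,s)+D(s,r)A(s,r),$$
$$U^\eta=\int_{T\mathcal R_4}\big[G(r_1,r_3)D(r_2,r_4)+G(r_2,r_4)D(r_1,r_3)\big]d\mathbf r .$$

*The integral is null.* We have $\mathbb E|U^\eta|\le C_T\|a\|_1$ uniformly in $\eta$. We may therefore assume that $a$ is a product $a_0a_-a_+$ of bounded functions, with $a_0$ continuous. Up to an error $o(1)\,\delta_\eta(X_r-X_s)$, $G(r,s)$ then equals
$$\delta_\eta(X_r-X_s)\,\frac{a_0}{f}(X_r)\,\big[a_-(W_-^r)-a_-(W_-^s)\big]\big[a_+(W_+^r)-a_+(W_+^s)\big].$$
For $(r,s)=(r_1,r_3)$, the second bracket is a difference between pieces 1 and 3. For $(r,s)=(r_2,r_4)$, the first bracket is such a difference. All other factors can be assigned to pieces 0, 2 and 4. Lemma 2.5 and dominated convergence give the claim.

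*Its linear part.* Integrating out the block at $s$ turns $D(r,s)A(r,s)$ into $a\circ\theta_r$. Integrating out the block at $r$ gives $0$. The components with $|A|\le1$ therefore add up to $\int_{T\mathcal R_4}\sum_ia\circ\theta_{r_i}\,d\mathbf r$. As a set of four-point subsets of the circle $\mathbb R/\mathbb Z$, $\mathcal R_4$ is rotation invariant. Hence this sum equals $cT^3\int_0^Ta\circ\theta_r\,dr$ with $c>0$.

*Its size.* Work under $\mathbb E^\otimes$, with the second time read from a copy $X'$. If $r'>r+\varrho$, then $D(r,s)A(r,s)$ and $D(r',s')A(r',s')$ are orthogonal, as we see by integrating out $W_-^r$. For the other pairs use $2|AA'|\le A^2+A'^2$. This leaves us to bound $\mathbb E^\otimes[\delta_\eta(X_r-X'_s)A(r,s)^2\,\mathcal I]$, where
$$\mathcal I=\int_{|r'-r|\le\varrho}\int_{|s'-s|\le1}\delta_\eta(X_{r'}-X'_{s'})\,ds'dr' .$$
Given $X_r=x$ and $X_s'$, the fourth moment of $A(r,s)$ is at most $16\,\mathbb E[a^4|X_0=x]$. By Lemma 2.2, the conditional $L^2$ norm of $\mathcal I$ is at most $C\varrho^{1/4}$. The conditional Cauchy–Schwarz inequality gives the bound $C\varrho^{1/4}\|a\|_4^2$. The remaining factor $D$ is independent and has bounded size. Lemma 2.4 now applies.

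(b) Put $a=\epsilon^{-1}\int_0^\epsilon H\circ\theta_r\cdot dW_r$. Then $\|a\|_4\le C\epsilon^{-1/2}\|H\|_4$ and $\mathbb E[a|\mathcal F_{\le0}]=0$. Every element of $L^2(\mathcal F_{\ge0})$ is a function of $X_0$ plus an Itô integral with $\mathcal F_{\ge0}$-measurable integrand. Since $\mathbb E[H\circ\theta_r|\mathcal F_{\ge0}]=0$ for $r\le\epsilon$, the Itô isometry gives $\mathbb E[a|\mathcal F_{\ge0}]=0$. Finally,
$$\int_0^Ta\circ\theta_s\,ds-\int_0^TH\circ\theta_r\cdot dW_r=Y\circ\theta_T-Y,$$
where $Y=\int_0^\epsilon(1-r/\epsilon)H\circ\theta_r\cdot dW_r$. Apply (a) and Lemma 2.6. ∎

### Reversing a loop

Call a functional $\psi$ of $X|_{[0,\tau]}$ *even* if time reversal preserves the signed measure $\psi\,\mathbb P$, and *odd* if it changes its sign. Its *end density* is
$$\bar\psi(x,y)=f(x)p_\tau(x,y)\,\mathbb E[\psi|X_0=x,X_\tau=y].$$
It is symmetric in the even case and antisymmetric in the odd case.

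For $\tau\in[\frac12,2]$ we need a bounded, nonnegative, even functional $e_\tau$ with $\bar e_\tau=1$. The functional $\min(1,Z_{0,\tau})$ is even. By (6), each half of a bridge has a bounded density with respect to the forward or backward diffusion issued from its endpoint. Hence $\mathbb E[\,|\log Z_{0,\tau}|\mid X_0,X_\tau]\le C$. By Jensen's inequality, the end density of $\min(1,Z_{0,\tau})$ is bounded below. Dividing by it, evaluated at $(X_0,X_\tau)$, gives $e_\tau$. We write $e[s,t]=e_{t-s}\circ\theta_s$, and similarly $\psi[s,t]$.

**Lemma 2.8.** *Let $(\psi_\tau)_{1\le\tau\le2}$ be a measurable family of odd functionals with $\|\psi_\tau\|_4\le\Gamma$ and $\mathbb E[\psi_\tau|X_0]=0$. Then $\int_0^T\int_1^2\psi_\tau\circ\theta_s\,d\tau\,ds$ is tame with constant $C\Gamma$.*

*Proof.* We first reduce to the case $\bar\psi_\tau=0$. Both marginals of $\bar\psi_\tau$ vanish. Put
$$a_\tau=\bar\psi_\tau(X_0,X_\tau)\,e[0,\tfrac\tau2]\,f(X_{\tau/2})\,e[\tfrac\tau2,\tau].$$
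The product of the last three factors is even. It is the density of a law under which $(X_0,X_{\tau/2},X_\tau)$ is uniform and the two halves are conditionally independent. Thus $a_\tau$ is odd, $\bar a_\tau=\bar\psi_\tau$, and $\|a_\tau\|_4\le C\Gamma$. Moreover, $a_\tau$ has zero conditional mean given either half of the path. Lemma 2.7(a) applies to $\int_1^2a_\tau\circ\theta_{-\tau/2}\,d\tau$, and Lemma 2.6 accounts for the shift. We may therefore replace $\psi_\tau$ by $\psi_\tau-a_\tau$.

Take $\mathcal R_2=\{\mathbf r\in[0,1]^2:\frac14\le r_2-r_1\le\frac34\}$. With $t=r_1+\tau$ and $s=r_2-\tau'$, define
$$G^\eta(\mathbf r)=\int_1^2\!\!\int_1^2\delta_\eta(X_{r_1}-X_{r_2})\,\delta_\eta(X_t-X_s)\big(\psi[r_1,t]\,e[s,r_2]+e[r_1,t]\,\psi[s,r_2]\big)d\tau\,d\tau' .$$

*Its integral over $T\mathcal R_2$ is null.* Let $F$ be a generator of $\mathcal D_T$, with potential $q$. Let $\Psi_\tau$ and $E_\tau$ be the end densities of $\psi_\tau\exp(\int_0^\tau q(X))$ and $e_\tau\exp(\int_0^\tau q(X))$. The first is integrable and antisymmetric, and the second is bounded and symmetric. The other three pieces of the path contribute continuous Feynman–Kac factors, which depend on $\tau,\tau'$ only through $\tau+\tau'$. In the limit $\eta\to0$ these factors multiply
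$$\Psi_\tau(x,y)E_{\tau'}(y,x)+E_\tau(x,y)\Psi_{\tau'}(y,x)=(\Psi_\tau E_{\tau'}-E_\tau\Psi_{\tau'})(x,y).$$
This is antisymmetric in $(\tau,\tau')$, so its integral vanishes.

*Its size.* Consider the first term; the second is identical. Let $\nu$ be the random measure with density $\delta_\eta\delta_\eta\,e$ in $(\mathbf r,\tau,\tau')\in[0,1]^2\times[1,2]^2$. Its total mass $|\nu|$ is at most a constant times the square of an intersection integral. By Lemma 2.2, $\mathbb E^\otimes|\nu|^3\le C$. Since $\bar e=1$, we also have $\mathbb E^\otimes\int\psi^4d\nu\le C\Gamma^4$. Hölder's inequality gives
$$\mathbb E^\otimes\Big(\int|\psi|\,d\nu\Big)^2\le\Big(\mathbb E^\otimes\!\int\psi^4d\nu\Big)^{1/2}\big(\mathbb E^\otimes|\nu|^3\big)^{1/2}\le C\Gamma^2 .$$

*Its linear part.* Integrating out the block carrying $e$ leaves $\psi$. Integrating out the block carrying $\psi$ gives $0$. Let $w_1,w_2$ be the marginal densities of Lebesgue measure on $T\mathcal R_2$. They are $1$-Lipschitz on $[0,T]$, and $w_1+w_2=T/2$. The linear part is
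$$\int_1^2\!\!\int_0^{T-\tau}\big(w_1(s)+w_2(s+\tau)\big)\,\psi_\tau\circ\theta_s\,ds\,d\tau .$$
Shifts of $\psi_\tau$ that are more than $2$ apart are orthogonal. Replacing the weight by $T/2$ therefore costs $O(\Gamma\sqrt T)$ in $L^2$. Lemmas 2.4 and 2.6 conclude. ∎

*Proof of Proposition 2.1.* Put $\psi_\tau=\tau^{-1}\int_0^\tau Z_{0,r}\,v(X_r)\cdot dW_r$. By (2) and (7), the correction in passing to a Stratonovich integral against $X$ has density
$$Z_{0,r}\big(v\cdot S+\tfrac12\operatorname{div}v-u\cdot v\big)=Z_{0,r}\,\frac{\operatorname{div}(fv)}{2f}=0 .$$
Thus $\psi_\tau=\tau^{-1}\int_0^\tau Z_{0,r}\,v\circ dX_r$. Reversing the path replaces $Z_{0,r}$ by $Z_{0,\tau-r}/Z_{0,\tau}$, and hence $\psi_\tau$ by $-\psi_\tau/Z_{0,\tau}$. So $\psi_\tau$ is odd, and Lemma 2.8 applies with $\Gamma=C\|v\|_\infty$.

Let $\bar Z=\int_1^2\tau^{-1}\int_0^\tau Z_{-t,0}\,dt\,d\tau$ and $H=(1-\bar Z)\,v(X_0)$. By the stochastic Fubini theorem,
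$$M_T=\int_0^T\!\!\int_1^2\psi_\tau\circ\theta_s\,d\tau\,ds+\int_0^TH\circ\theta_r\cdot dW_r+Y\circ\theta_T-Y$$
for some $Y$ with $\|Y\|_2\le C\|v\|_\infty$. It remains to treat the second term.

The variable $H_\epsilon=\mathbb E[H|\mathcal F_{\ge-\epsilon}]$ is obtained by replacing $Z_{-t,0}$ with $Z_{-(t\wedge\epsilon),0}$. Hence $H_2=H$ and $\|H_\epsilon\|_4\le C\sqrt\epsilon\,\|v\|_\infty$. Write $H=\sum_{j\ge0}(H_{2\epsilon_j}-H_{\epsilon_j})$ with $\epsilon_j=2^{-j}$. By Lemma 2.7(b), the $j$th term gives a tame family with constant $C2^{-j/8}\|v\|_\infty$. These constants are summable. ∎

Now suppose that $S$ and $S'$ have the same invariant density. All drifts on the segment joining them have that density too, and the score of the restricted laws along the segment is $\mathbb E[M_T|\mathcal G_T]$ with $v=S'-S$. Proposition 2.1 therefore gives
$$\sup_{T\ge T_0}\|Q_S^T-Q_{S'}^T\|_{TV}\le C\|S-S'\|_\infty,\tag{8}$$
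uniformly on bounded subsets of $C^2$.

## 3. Asymptotic form of the conditional score

We now show that the elementary variables can be replaced by functions of $\zeta_T$. By (6), finitely many variables $N_T^I(g)$ satisfy the usual joint central limit theorem, with convergence of moments. They are asymptotically independent of $X_0$ and $X_T$. We abbreviate $N_T^{[0,1]}$ to $N_T$.

**Lemma 3.1.** *If $g$ is bounded, centered and local, and $\delta>0$, there is a smooth $\phi$ with $\limsup_T|N_T(g)-\zeta_T(\phi)|_T\le\delta$.*

*Proof.* After a shift, $g$ is $\mathcal F_{[0,\varrho]}$-measurable. For such centered functionals, $\|N_T(g)\|_2\le C\|g\|_2$. By martingale representation and density, it suffices to treat two cases.

If $g$ is a smooth centered function of $X_0$, then $g=-L_0\phi(X_0)$ for a smooth $\phi$, and we are done.

Otherwise $g=H'\cdot(W_t-W_s)$, with $H'$ bounded and $\mathcal F_{[0,s]}$-measurable. Then
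$$N_T(g)=T^{-1/2}\int_0^TH\circ\theta_r\cdot dW_r+o_{L^2}(1),\qquad H=\int_s^tH'\circ\theta_{-r}\,dr .$$
With $H_\epsilon=\mathbb E[H|\mathcal F_{\ge-\epsilon}]$, write $H=(H-H_\epsilon)+(H_\epsilon-H_0)+H_0$. The first term contributes $O(T^{-1/2})$ to $|\cdot|_T$, by Lemma 2.7(b). The second tends to $0$ in $L^2$ as $\epsilon\to0$, by Blumenthal's law for the reversed process. The third is a vector field evaluated at $X_0$. Approximate it in $L^2$ by a smooth field, and write that field as $\nabla V+v$ with $\operatorname{div}(fv)=0$. Proposition 2.1 disposes of $v$, and (4) deals with $\nabla V$. ∎

**Lemma 3.2.** *For every elementary product $Y_T=N_T^I(g)N_T^{I'}(g')$ and every $\delta>0$, there are smooth $\phi,\phi'$ and constants $c_1,c_2$ such that*
$$\limsup_T\big|Y_T-c_1\zeta_T(\phi)\zeta_T(\phi')-c_2\big|_T\le\delta .$$

*Proof.* Shorten the two integrals by a bounded amount, so that they depend only on the path on $TI$ and $TI'$. These segments are conditionally independent given the rest of the path. Without changing $\mathbb E[Y_T|\mathcal G_T]$, we may thus condition each factor on the occupation measure and endpoints of its own segment. Apply Lemma 3.1 to each segment. The joint law of the segments has a bounded density with respect to the product law, so the errors in the product are controlled in $L^2$. This reduces the lemma to $g=-L_0\phi(X_0)$ and $g'=-L_0\phi'(X_0)$.

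Divide $[0,T]$ into $n\ge6$ equal cells. Let $N_i,N_i'$ be the integrals of $g,g'$ over cell $i$, divided by $\sqrt T$. We claim that, for distinct $i,j\in\{2,\dots,n-1\}$ and every permutation $\sigma$ of this set,
$$|N_iN_j'-N_{\sigma i}N'_{\sigma j}|_T\to0 .\tag{9}$$
It suffices to treat a transposition of two nonadjacent cells, since these generate all permutations. By the moment bounds, we may replace each factor by its image under a bounded Lipschitz truncation.

Put $R=T^{1/4}$. Let $\mathcal R$ be the set of $\mathbf r$ for which:

- $r_1$ is within $R$ of the left end of the earlier cell;
- $r_4$ is within $R$ of the right end of the later cell;
- $t_1$ and $t_3$ are within $R$ of $T/n$.

This set is invariant under the exchange of Lemma 2.5. Replace the two transposed cells by pieces 1 and 3. Replace each other cell by an interval at a fixed position within piece 0, 2 or 4, differing from that cell by $O(R)$. The two truncated products in (9) change by $O(R/\sqrt T)$, uniformly. They become products $\Phi_{\mathbf r},\Phi'_{\mathbf r}$ of functionals of the pieces, which differ by the exchange of $\Psi_1$ and $\Psi_3$. Hence
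$$|\mathcal R|^{-1}\int_{\mathcal R}(\Phi_{\mathbf r}-\Phi_{\mathbf r}')\,D(r_1,r_3)D(r_2,r_4)\,d\mathbf r$$
is null. The nonnegative variable $|\mathcal R|^{-1}\int_{\mathcal R}D(r_1,r_3)D(r_2,r_4)\,d\mathbf r$ is within $CR^{-1/2}$ of $1$ in $L^2$. This follows from the first inequality of Lemma 2.3, with volume $O(R^4)$ and supremum $O(R^3)$. The difference of the truncated products therefore has seminorm $O(R^{-1/2}+RT^{-1/2})$, which proves (9).

By (9), each $N_iN'_j$ may be replaced by the average of $N_kN_l'$ over distinct interior cells. The central limit theorem gives
$$\limsup_T\Big\|\sum_{k\ne l}N_kN_l'-\zeta_T(\phi)\zeta_T(\phi')+\langle\phi,(I-B_u^2)^{-1}\phi'\rangle\Big\|_2\le Cn^{-1/2}.$$
Approximate $TI$ and $TI'$ by unions of interior cells and let $n\to\infty$. The lemma follows with $c_1=|I||I'|$. ∎

For $\alpha\in[0,1]$, write $\mathbb E_\alpha$ for the expectation under the drift $S_0+\alpha u$. Let $M_T^\alpha=\int_0^Tu\cdot dW$, where $W$ is the Wiener process of that model, and set $Y_T^\alpha=\mathbb E_\alpha[M_T^\alpha|\mathcal G_T]$. The corresponding truncated Gaussian score is
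$$\Xi_\alpha^{(m)}(\zeta)=\partial_\alpha\log\lambda^{(m)}_{\alpha u}(\zeta)=\sum_{j\le m}\alpha\kappa_j\Big(\frac1{1+\alpha^2\kappa_j}-\zeta(\phi_j)^2\Big).$$
It converges in $L^2(\mathcal N_{0,\alpha u})$ to a limit $\Xi_\alpha$, and $\|\Xi_\alpha-\Xi_\alpha^{(m)}\|_2^2\le2\alpha^2\sum_{j>m}\kappa_j^2$.

**Proposition 3.3.** *For every $\alpha$ and $m$,*
$$\limsup_T\ \mathbb E_\alpha\big(Y_T^\alpha-\Xi_\alpha^{(m)}(\zeta_T)\big)^2\le2\alpha^2\sum_{j>m}\kappa_j^2 .$$

*Proof.* Let $\mathcal P$ be the space of expressions
$$\Pi_T=b_0(X_0)+b_1(X_T)+\sum_ic_i\,\zeta_T(\phi^i)\zeta_T(\phi'^i),$$
with finite sums, continuous $b_0,b_1$ and smooth $\phi^i,\phi'^i$. Let $\Pi$ denote the same expression evaluated at independent variables with laws $f$, $f$ and $\mathcal N_{0,\alpha u}$. Scalar products of elements of $\mathcal P$ converge to those of their limits. We claim also that
$$\mathbb E_\alpha[Y_T^\alpha\,\Pi_T]=\partial_\alpha\mathbb E_\alpha\Pi_T\longrightarrow\mathbb E[\Xi_\alpha\Pi].\tag{10}$$

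For the terms $b_0,b_1$, both sides vanish because $f$ does not depend on $\alpha$. For the quadratic terms, let $g=-L_0\phi$ and let $P_t^\alpha$ be the semigroup. Then
$$\mathbb E_\alpha\zeta_T(\phi)^2=2\int_0^T\Big(1-\frac tT\Big)\int g\,P_t^\alpha g\;f\,dx\,dt,\qquad\partial_\alpha P_t^\alpha g=\int_0^tP^\alpha_{t-s}\big(u\cdot\nabla P_s^\alpha g\big)\,ds .$$
The function $u\cdot\nabla P_s^\alpha g$ is centered and is $O(e^{-cs})$. Hence $\partial_\alpha P^\alpha_tg=O(te^{-ct})$, uniformly in $\alpha$. The derivative of the variance therefore converges to
$$\partial_\alpha\langle\phi,(I-\alpha^2B_u^2)^{-1}\phi\rangle=\mathbb E[\Xi_\alpha\,\zeta(\phi)^2].$$
Polarization proves (10).

By Proposition 2.1 and Lemma 3.2, for each $\delta>0$ some $\Pi_T\in\mathcal P$ satisfies $\limsup_T\|Y_T^\alpha-\Pi_T\|_2\le\delta$. By (10), $|\mathbb E[(\Xi_\alpha-\Pi)\Pi']|\le\delta\|\Pi'\|_2$ for every $\Pi'_T\in\mathcal P$. Since $\Xi_\alpha$ lies in the closure of the limits $\Pi'$, it follows that $\|\Xi_\alpha-\Pi\|_2\le\delta$. Therefore
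$$\limsup_T\big\|Y_T^\alpha-\Xi_\alpha^{(m)}(\zeta_T)\big\|_2\le2\delta+\big\|\Xi_\alpha-\Xi_\alpha^{(m)}\big\|_2 ,$$
and we let $\delta\to0$. ∎

## 4. Asymptotic behavior of the likelihood

*Proof of Theorem 1.1.* Let $\Lambda_\alpha=dQ^T_{S_0+\alpha u}/dQ^T_{S_0}$. It is the conditional expectation of the Girsanov density, so it is continuously differentiable in $L^2$, with $\partial_\alpha\Lambda_\alpha=\Lambda_\alpha Y_T^\alpha$. Put $\Upsilon_\alpha=\lambda_u^{(m)}/\lambda_{\alpha u}^{(m)}$. For fixed $m$, this is a continuous function of $\zeta$, bounded uniformly in $\alpha$. Differentiating $\Lambda_\alpha\Upsilon_\alpha(\zeta_T)$ and integrating over $[0,1]$ gives
$$\mathbb E_0\big|\Lambda_1-\lambda_u^{(m)}(\zeta_T)\big|\le\int_0^1\mathbb E_\alpha\Big[\Upsilon_\alpha(\zeta_T)\,\big|Y_T^\alpha-\Xi_\alpha^{(m)}(\zeta_T)\big|\Big]d\alpha .$$
By Proposition 2.1, the integrand is bounded uniformly in $\alpha$ and $T\ge T_0$. With $\rho_j=(1+\kappa_j)/(1+\alpha^2\kappa_j)\in[1,1+\kappa_j]$,
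$$\lim_T\mathbb E_\alpha\Upsilon_\alpha(\zeta_T)^2=\prod_{j\le m}\frac{\rho_j}{\sqrt{2\rho_j-1}}\le\exp\Big(\frac12\sum_j\kappa_j^2\Big).$$
The Cauchy–Schwarz inequality, Proposition 3.3 and the reverse Fatou lemma complete the proof. ∎

We shall also use an exact formula. Suppose that two diffusions have the same initial law and drifts $S'+\nabla V$ and $S'$. By Girsanov's theorem and Itô's formula, their likelihood ratio is the $\mathcal G_T$-measurable variable
$$\exp\Big\{V(X_T)-V(X_0)-\int\big(\tfrac12\Delta V+S'\cdot\nabla V+\tfrac12|\nabla V|^2\big)d\ell_T\Big\}.\tag{11}$$

*Proof of Theorem 1.2.* Fix $(\gamma,u)$. We have
$$S_{\gamma,u}=S_0+u+T^{-1/2}(\nabla\gamma-2\gamma u)+O(T^{-1}).$$
Moreover, $\nabla\gamma-2\gamma u=\nabla V+v$, with $V=(I+B_u)\gamma$ and $\operatorname{div}(fv)=0$. Dropping the $O(T^{-1})$ term and replacing the initial law by $f$ changes the path law by $o(1)$ in total variation.

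By (8), the drifts $S_0+u+T^{-1/2}v$ and $S_0+u$ give laws on $\mathcal G_T$ at distance $o(1)$. Apply (11) to add $T^{-1/2}\nabla V$, and use the ergodic theorem together with $\int v\cdot\nabla V\,f=0$. Under $Q_{S_0}^T$ we obtain
$$\frac{dQ^T_{S_{\gamma,u}}}{dQ^T_{S_0}}=\exp\Big\{\zeta_T\big((I-B_u^2)\gamma\big)-\tfrac12\langle\gamma,(I-B_u^2)\gamma\rangle\Big\}\frac{dQ^T_{S_0+u}}{dQ^T_{S_0}}+o_P(1).$$
By Theorem 1.1 and the Cameron–Martin formula, finitely many such ratios converge jointly in law to the ratios $d\mathcal N_{\gamma,u}/d\mathcal N_{0,0}$. The limits have mean one, so the ratios are uniformly integrable.

Each ratio is consequently approximated in $L^1$, as $T\to\infty$ and to any accuracy, by a bounded continuous function of finitely many $\zeta_T(\phi)$. In these variables we may approximate $L_0\phi$ by centered trigonometric polynomials. Conditioning the ratios on $\mathcal A_T$ therefore changes them by $o(1)$ in $L^1$. For a finite parameter set, convergence in law of the likelihood ratios, with limits of mean one, implies convergence in Le Cam distance [9]. This proves the theorem for finite $\Theta$.

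For general $\Theta$, vary $u$ by means of (8), and vary $\gamma$ by means of Pinsker's inequality on path space. This gives
$$\big\|Q^T_{S_{\gamma,u}}-Q^T_{S_{\gamma',u'}}\big\|_{TV}\le C\big(\|\gamma-\gamma'\|_{C^1}+\|u-u'\|_\infty\big).$$
The Gaussian laws inherit this bound from the two-point case. The set $\Theta$ is totally bounded for the distance on the right. The Le Cam distance over $\Theta$ exceeds that over a finite $\delta$-net by at most $C\delta$, which proves the convergence.

Finally, the $k$th Fourier coefficient of $f_T$ is $T^{-1}\hat K(h_Tk)\,\hat\ell_T(k)$, and $\hat K(h_Tk)\to1$ for fixed $k$. Hence $\sigma(f_T)$ satisfies the hypothesis on $\mathcal A_T$. ∎

*Proof of Corollary 1.3.* By Theorem 1.1, the likelihood ratios with respect to $Q^T_{S_0}$ converge jointly in law to $(\lambda_u,\lambda_{u'})$. These limits are positive and have mean one. Le Cam's first lemma and uniform integrability give (a).

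For (b), apply (11) with $S'=S_0+\tilde u$, and include the ratio of the initial densities. Then apply Theorem 1.1 to $S_0+\tilde u$. Logarithms may be taken because $\lambda_{\tilde u}>0$, and (a) transfers the convergence from $Q^T_{S_0}$ to $Q_S^T$. ∎

## 5. Examples

Consider testing the potential condition $u=0$ against a given $u\ne0$, with $f$ fixed. Among all tests based on $\mathcal G_T$, the smallest sum of error probabilities converges to
$$\int\min(1,\lambda_u)\,d\mathcal N_{0,0}\in(0,1).$$
As $m\to\infty$, this value is approached by the tests which reject when
$$\sum_{j\le m}\kappa_j\,\zeta_T(\phi_j)^2<\sum_{j\le m}\log(1+\kappa_j).$$
The evidence for a current is thus a deficit in the fluctuations of the occupation measure.

For a constant drift $S\equiv b$ we have $f=1$, and $B_u$ is diagonal in the Fourier basis. Theorem 1.1 approximates the likelihood ratio against Brownian motion by the partial products of
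$$\prod_{k\in2\pi\mathbb Z^d\setminus\{0\}}\Big(1+\frac{4(b\cdot k)^2}{|k|^4}\Big)^{1/2}\exp\Big(-\frac{(b\cdot k)^2}{2|k|^2}\,\frac{|\hat\ell_T(k)|^2}{T}\Big).$$
The asymptotic variance of $T^{-1/2}\hat\ell_T(k)$ is $4|k|^2/(|k|^4+4(b\cdot k)^2)$. By contiguity, it cannot be estimated consistently from $\ell_T$.

Assumption (H3) cannot be removed. For $d\ge4$ the path has no double points, by [8] and Girsanov's theorem. The support of $\ell_T$ is then an arc, and the masses of its subarcs recover the parametrization up to reversal. The statistic $T^{-1}|\int_0^Tu\circ dX|$ is therefore a function of $\ell_T$. It tends to $\int|u|^2f$ under $S$ and to $0$ under $S_0$. For $u\ne0$, the laws $Q_S^T$ and $Q_{S_0}^T$ are thus asymptotically singular.

Our proofs use the compactness of the state space through (6). We make no claim for nonperiodic drifts on $\mathbb R^d$.
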